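# UNAVOIDABLE CRITICAL POINTS OF COST FUNCTIONS FOR THE GENERALIZED EIGENVALUE PROBLEM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The eigenpairs of two real symmetric $n\times n$ matrices $A$ and $B>0$ are the zeros of the squared residual on $S^{n-1}\times\mathbb R$. Hüper and Helmke stated that this function has no other critical points. We show that this fails for every smooth nonnegative function with the same zeros that depends continuously on $(A,B)$. For such functions the least possible worst-case number of critical points, counted at generic pairs and with all critical points nondegenerate, is exactly $6n-4$. For functions even in the vector variable it is exactly $2n+4E(n)\sim2n\log_2n$, where $E(n)$ counts the binary ones in $0,\dots,n-1$. If the minima are always nondegenerate, some pair with distinct eigenvalues has $\Omega(n^{3/2})$ critical points. Under orthogonal invariance in addition, the bound is $2n^2$, which the squared residual attains for $B=I$.

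## 1. INTRODUCTION

In this paper we determine how many critical points a cost function must have if its global minima are exactly the generalized eigenpairs. The question comes from [1], where the Rayleigh quotient is replaced by

$$f(x,\lambda)=\|(A-\lambda B)x\|^2$$

on the noncompact manifold $S^{n-1}\times\mathbb R$. Theorem 2.1 of [1] asserts that all critical points of $f$ are global minima. This is incorrect: take $A=\operatorname{diag}(1,-1)$, $B=I$, $x=(1,1)^T/\sqrt2$ and $\lambda=0$. We ask how much of the assertion can be saved by a better function.

The closest earlier work known to us is Burton's analysis of the variance, that is, of $\min_\lambda f$ for $B=I$. It finds spurious critical points between any two eigenvectors, cf. [2], but concerns this one function. Morse inequalities are a standard tool for eigenvalue problems, cf. [3] and [4]. For a single proper Morse function with $2n$ minima they give only linear bounds, namely $4n$ in general and $6n-4$ for even functions.

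Our bounds need no properness. They come from continuity at pairs with multiple eigenvalues. Section 3 splits such eigenvalues successively, and Section 4 constructs functions attaining the resulting bounds. Section 5 treats nondegenerate minima.

## 2. COST FUNCTIONS FOR THE GENERALIZED EIGENVALUE PROBLEM

Let $n\ge2$, let $\mathcal P$ be the set of real symmetric pairs $(A,B)$ with $B>0$, and put $M=S^{n-1}\times\mathbb R$. A *cost function* is a continuous map

$$F:\mathcal P\times M\to[0,\infty)$$

such that each $F_{A,B}:M\to\mathbb R$ is $C^\infty$ and vanishes exactly where $Ax=\lambda Bx$. Pairs with multiple eigenvalues are included. We call $F$

- *even* if $F_{A,B}(-x,\lambda)=F_{A,B}(x,\lambda)$;
- *invariant* if $F_{QAQ^T,QBQ^T}(Qx,\lambda)=F_{A,B}(x,\lambda)$ for all $Q\in O(n)$;
- *regular* if its first and second derivatives in $(x,\lambda)$ are continuous on $\mathcal P\times M$ and, at each zero of each $F_{A,B}$, the kernel of the Hessian is the tangent space of the zero set.

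Invariant functions are even. Regularity is what we mean by nondegenerate minima. Let $\nu(F)\le\infty$ be the least $N$ such that, for a dense set of pairs, $F_{A,B}$ is a Morse function with at most $N$ critical points.

We begin with an elementary correction of [1, Theorem 2.1].

**Proposition 2.1** *The function $f$ is a regular invariant cost function. If $A-\lambda B$ has $n$ distinct eigenvalues for every real $\lambda$, then $f$ has exactly $2n^2$ critical points. This applies when $B=I$ and $A$ has distinct eigenvalues.*

**Proof.** Invariance is clear. At a zero the Hessian form is $2\|(A-\lambda B)\xi-\tau Bx\|^2$. If it vanishes, multiplication by $x^T$ gives $\tau=0$, and then $\xi\in\ker(A-\lambda B)$. Thus $f$ is regular.

A point is critical if and only if

$$(A-\lambda B)^2x=\mu^2x,\qquad x^T(A-\lambda B)Bx=0$$

for some $\mu\ge0$. The case $\mu=0$ gives the $2n$ eigenpairs. If $\mu>0$, write $x=u+v$ with $(A-\lambda B)u=\mu u$ and $(A-\lambda B)v=-\mu v$. The second equation becomes $u^TBu=v^TBv$, so $u,v\neq0$. The ordered eigenvalues $\mu_i(\lambda)$ of $A-\lambda B$ decrease strictly from $+\infty$ to $-\infty$. Hence each pair $i<j$ gives one solution of $\mu_i+\mu_j=0$, with four vectors $x$. The total is $2n+4\binom n2$. $\square$

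A *tree* is obtained by splitting the index interval $\{1,\dots,n\}$ into two intervals, and continuing until only singletons remain. All intervals that occur are its *nodes*. For each $g=1,\dots,n-1$, exactly one node is split between $g$ and $g+1$. Its left and right children are $L_g$ and $R_g$. Let $K_g$ be the smaller child, with $K_g=L_g$ in a tie. By a theorem of McIlroy [5],

$$\max_{\text{trees}}\sum_g|K_g|=E(n)=\tfrac12n\log_2n+O(n),\tag{1}$$

where $E(n)$ is the total number of ones in the binary expansions of $0,\dots,n-1$. For an index set $C$, we write $x_C$ for the projection of $x$ onto the span of the $e_i$, $i\in C$.

## 3. LOWER BOUNDS

The next result shows that the assertion of [1] fails on an open set of pairs, whatever the cost function.

**Theorem 3.1** *For every cost function $F$ there is a nonempty open set of pairs, all with distinct eigenvalues, on which the following holds.*

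(a) *$F_{A,B}$ has at least $3n-1$ critical points, and at least $6n-4$ if it is a Morse function.*

(b) *If $F$ is even, $F_{A,B}$ has at least $2n+2E(n)$ critical points, and at least $2n+4E(n)$ if it is a Morse function.*

**Proof.** Fix a tree attaining (1). For (a) we work on $M$. For even $F$ we work on $\mathbb{RP}^{n-1}\times\mathbb R$ and double the final count. Since $E(n)\ge n-1$, the bounds in (b) imply those in (a).

Let $Z_C$ be the sphere, respectively projective space, $\{x=x_C\}$. Put $O_C=\{x_C\ne0\}\times\mathbb R$ and define

$$r_C:O_C\to Z_C,\qquad r_C(x,\lambda)=x_C/\|x_C\|.$$

*Step 1: splitting eigenvalues.* We find a diagonal matrix $D$ with distinct entries and, for each node $C$, an open set $U_C$ with compact closure in $O_C$, a compact interval $I_C$ and a number $c_C>0$, such that $G=F_{D,I}$ satisfies the following.

(i) $Z_C\times I_C\subset U_C$. Moreover $G<c_C$ on $Z_C\times I_C$ and $G>c_C$ on $\partial U_C$.

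(ii) If $C$ has children $L,R$, then $U_L,U_R$ have disjoint closures in $U_C$, $I_L\cup I_R\subset I_C$, and $c_L=c_R<c_C$. Moreover $G>c_L$ on $\overline U_C\setminus(U_L\cup U_R)$.

We grow the tree one split at a time. At each stage the current leaves $C$ index the eigenspaces of $D$, and the corresponding eigenvalues $t_C$ are interior to $I_C$. For the root take $D=0$ and $U_C=Z_C\times(-1,1)$. Then choose $c_C$, and after it $I_C$, small enough.

To split a leaf $C$, increase the entries of $D$ indexed by $R$ slightly. The inequalities obtained so far are strict and concern compact sets, so they persist. The zeros of $G$ in $O_C$ are now $Z_L\times\{t_L\}$ and $Z_R\times\{t_R\}$. Choose small neighborhoods $U_L,U_R$ of these sets. Since $G$ is positive on the compact remainder of $\overline U_C$, we can choose $c_L=c_R$, and then $I_L,I_R$.

After the last split, (i) and (ii) hold for $G=F_{A,B}$ whenever $(A,B)$ is close to $(D,I)$. Fix such a pair. By Sard's theorem we may adjust the $c_C$ slightly so that they are regular values. Each

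$$N_C=U_C\cap\{G\le c_C\}$$

is a compact manifold with boundary, and $N_C\cap\{G\le c_L\}=N_L\sqcup N_R$. The sets $N_C\setminus(N_L\cup N_R)$ for inner nodes and $N_C$ for leaves are pairwise disjoint. We count critical points in each.

*Step 2: the Morse case.* A leaf contributes a minimum in each component of $O_C$, hence two points in (a) and one in (b). For an inner node consider the maps induced by inclusion in homology modulo 2,

$$\iota:H_*(Z_L)\oplus H_*(Z_R)\to H_*(Z_C),\qquad \kappa:H_*(N_L)\oplus H_*(N_R)\to H_*(N_C).$$

The inclusions $Z_C\times I_C\subset N_C$ give a morphism from $\iota$ to $\kappa$. The maps $r_L,r_R,r_C$ give a left inverse. Indeed, on $N_L$ the maps $r_L$ and $r_C$ are homotopic in $Z_C$ through the normalizations of $x_L+sx_R$, $0\le s\le1$, and similarly on $N_R$. Thus $\iota$ is a direct summand of $\kappa$, and

$$\dim H_*(N_C,N_L\cup N_R)=\dim\ker\kappa+\dim\operatorname{coker}\kappa\ge\dim\ker\iota+\dim\operatorname{coker}\iota.$$

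For spheres, $\iota$ has source of dimension 4, target of dimension 2 and rank 1. The right side is then 4. For projective spaces put $m=\min(|L|,|R|)$. Source and target have dimension $|C|$ and the rank is $|C|-m$, so the right side is $2m$. The relative Morse inequalities [3] give the totals $2n+4(n-1)$ and $2(n+2E(n))$.

*Step 3: degenerate critical points.* Nonzero relative homology forces a critical point at each inner node. This gives $3n-1$ in (a).

For (b) we use the Lusternik–Schnirelmann theorem in the following form, cf. [6]. Let $N'\subset N$ be compact sublevel sets at regular values. If a class in $H^*(N,N')$ has nonzero product with $m-1$ classes of positive degree in $H^*(N)$, then $N\setminus N'$ contains at least $m$ critical points.

Let $\zeta$ generate $H^1(\mathbb{RP}^{n-1})$, and let $a\in H^0(N_L\sqcup N_R)$ be the indicator of $N_L$. The sum of the classes of $(m-1)$-dimensional projective subspaces of $Z_L$ and $Z_R$ lies in $\ker\kappa$, and $\zeta^{m-1}a$ takes the value 1 on it. So $\zeta^{m-1}a$ does not extend to $N_C$, and its coboundary $\zeta^{m-1}\delta a$ is nonzero. The node therefore contributes at least $m$ points, and the total is at least $2(n+E(n))$. $\square$

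## 4. CONSTRUCTION OF OPTIMAL COST FUNCTIONS

The construction uses $n$ curves that cross only while rising together or falling together.

**Lemma 4.1** *Let $\varphi_1,\dots,\varphi_n$ be Morse functions on $\mathbb R$ such that $\varphi_i'(s)\varphi_j'(s)>0$ whenever $i\ne j$ and $\varphi_i(s)=\varphi_j(s)$. Then $\sum_i\varphi_i(s)y_i^2$ is a Morse function on $M$. Its critical points are the points $(\pm e_i,s)$ with $\varphi_i'(s)=0$.*

**Proof.** A point is critical if and only if the values $\varphi_i(s)$ with $y_i\ne0$ agree and $\sum\varphi_i'(s)y_i^2=0$. If two or more $y_i$ were nonzero, the corresponding slopes would have the same strict sign, which is impossible. At $(\pm e_i,s)$ the Hessian is diagonal, with the nonzero entries $\varphi_i''$ and $2(\varphi_j-\varphi_i)$, $j\ne i$. $\square$

**Theorem 4.2** *There are cost functions $F$ and $\widetilde F$, with $F$ invariant, and an open set of full measure in $\mathcal P$ on which both are Morse functions, $F_{A,B}$ has at most $2n+4E(n)$ critical points, and $\widetilde F_{A,B}$ has exactly $6n-4$. All their derivatives in $(x,\lambda)$ are continuous on $\mathcal P\times M$. Consequently*

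$$\min_{\text{all }F}\nu(F)=6n-4,\qquad \min_{F\text{ even}}\nu(F)=\min_{F\text{ invariant}}\nu(F)=2n+4E(n).$$

**Proof.** Let $\lambda_1\le\dots\le\lambda_n$ be the generalized eigenvalues, with gaps $\delta_g=\lambda_{g+1}-\lambda_g$ and $B$-orthonormal eigenvectors $b_i$. The formulas

$$y_i=\frac{b_i^TBx}{\sqrt{x^TBx}}$$

define a diffeomorphism $x\mapsto y$ of the sphere.

*Step 1: a degenerate cost function.* Put $\omega(t)=e^{-1/t}$ for $t>0$ and $\omega(0)=0$. Fix a smooth nondecreasing function $\alpha$ that is zero on $(-\infty,0]$, positive on $(0,\infty)$ and 1 on $[1/4,\infty)$.

For a proper index interval $C$, let $o_C$ be the smallest gap adjacent to $C$, and let $m_C$ be the largest gap inside $C$, with $m_C=0$ for singletons. Put

$$w_C=\max\{0,\omega(o_C)-\omega(m_C)\}.$$

Let $d_C(\lambda)$ be the distance from $\lambda$ to $[\lambda_{\min C},\lambda_{\max C}]$, and $d(\lambda)$ the distance to $[\lambda_1,\lambda_n]$. Define

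$$u_i=d^2\omega(d)+\sum_{C\ni i,\ w_C>0}w_C\,\alpha(d_C/o_C),\qquad F^0=\sum_iu_i(\lambda)y_i^2.$$

The contribution of $C$ to $F^0$ is $w_C\alpha(d_C/o_C)\|y_C\|^2$. Where $o_C>0$, the last factor is given by a spectral projector that is continuous in $(A,B)$. As $o_C\to0$, each derivative of order $k$ of the contribution is $O(\omega(o_C)o_C^{-k})$. Thus $F^0$ is well defined, and all its derivatives in $(x,\lambda)$ are continuous.

We have $u_i(\lambda_i)=0$. Elsewhere $u_i>0$, because of the term $C=\{j:\lambda_j=\lambda_i\}$, or of the first term if all eigenvalues agree. Hence $F^0$ is an invariant cost function.

Call a pair *generic* if its gaps are positive and distinct. Splitting each interval at its largest gap then gives a tree, the usual single-linkage tree, which is locally constant in $(A,B)$. Its nonroot nodes are exactly the intervals with $w_C>0$. For such a node, $o_C$ is the largest gap inside its parent. The weights therefore telescope:

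$$\sum_{i\in C\subseteq L_g}w_C=\sum_{j\in C\subseteq R_g}w_C=\omega(\delta_g)\qquad(i\in L_g,\ j\in R_g).\tag{2}$$

Let $\delta=\min_g\delta_g$. Fix a smooth nondecreasing $\gamma$ that is zero on $(-\infty,0]$, the identity on $[1/4,3/4]$ and 1 on $[1,\infty)$. We substitute

$$\lambda=\vartheta(s)=\lambda_1+\delta(s-1)+\sum_g(\delta_g-\delta)\gamma(s-g)$$

and regard $u_i$ as a function of $s$. Then $\vartheta'\ge\delta$ and $\vartheta(i)=\lambda_i$. The *window* $W_g=[g+\frac14,g+\frac34]$ is mapped onto the middle half of the $g$th gap.

On $W_g$ and to its right, $\alpha(d_C/o_C)=1$ for all nodes $C\subseteq L_g$. On $W_g$ and to its left, the same holds for $C\subseteq R_g$. Together with (2) this gives the last two of the following properties. The first is immediate.

(U1) $(s-i)u_i'(s)\ge0$.

(U2) On $W_g$, all $u_i$ with $i\in L_g\cup R_g$ equal the constant $\omega(\delta_g)$.

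(U3) For $i\in L_g$ and $j\in R_g$, we have $u_i\le u_j$ to the left of $W_g$ and $u_i\ge u_j$ to the right.

*Step 2: model curves.* The choices in this step depend only on the tree. Put $p_g=g+\frac13$ and $q_g=g+\frac23$. For each nonroot node $C$ choose a smooth $\psi_C\ge0$, bounded together with each derivative, that vanishes exactly on $[\min C,\max C]$. For singletons require $\psi_C''>0$ at the zero. Require $\psi_C'<0$ to the left of the zero set and $\psi_C'>0$ to the right, with one exception: $\psi_{K_g}'$ has simple zeros at $p_g,q_g$ and the reversed sign between them.

If $K_g=L_g$, choose the values so that

$$\psi_{L_g}\le3,\quad\psi_{L_g}(q_g)=2,\quad\psi_{R_g}(p_g)=4,\quad\psi_{R_g}\le1\text{ on }[q_g,\infty).$$

If $K_g=R_g$, impose the mirror image of these conditions. Each nonroot node is a child for only one $g$, so the requirements are compatible. In both cases

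$$\psi_{L_g}-\psi_{R_g}\le-1\text{ on }(-\infty,p_g],\qquad \psi_{L_g}-\psi_{R_g}\ge1\text{ on }[q_g,\infty),$$

and $\psi_{L_g}'\psi_{R_g}'>0$ on $(p_g,q_g)$.

Let $\ell(C)$ be the depth of $C$, write $\ell_g=\ell(K_g)$, and put

$$v_i=\sum_{C\ni i}\varepsilon^{2\ell(C)}\psi_C,$$

summing over nonroot nodes. For $i\in L_g$ and $j\in R_g$ the common terms cancel, so

$$v_i-v_j=\varepsilon^{2\ell_g}\big(\psi_{L_g}-\psi_{R_g}+O(\varepsilon^2)\big)\tag{3}$$

uniformly on $\mathbb R$. On $W_g$ the common terms vanish. There $\varepsilon^{-2\ell_g}v_i$ and $\varepsilon^{-2\ell_g}v_j$ differ from $\psi_{L_g}$ and $\psi_{R_g}$ by $O(\varepsilon^2)$ in $C^2$. For small $\varepsilon>0$ we obtain the following.

(V1) $v_i$ vanishes only at $i$, and $v_i''(i)>0$. In each window $W_g$ with $i\in K_g$, the derivative $v_i'$ has exactly two zeros, which are simple and close to $p_g,q_g$. Outside these windows $(s-i)v_i'(s)>0$ for $s\ne i$.

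(V2) For $i\in L_g$ and $j\in R_g$, we have $v_i<v_j$ on $(-\infty,p_g]$ and $v_i>v_j$ on $[q_g,\infty)$. Wherever $v_i=v_j$, we have $v_i'v_j'>0$.

For the last assertion, note that (3) confines the crossings to the compact subset $\{|\psi_{L_g}-\psi_{R_g}|\le\frac12\}$ of $(p_g,q_g)$.

*Step 3: the invariant function.* Let $\rho$ be the least of the numbers $\delta_g$ and $|\delta_g-\delta_h|$, $g\ne h$, and put $\eta=\omega(\rho)$. Define

$$F=\sum_i\varphi_i(s)y_i^2,\qquad\varphi_i=u_i+\eta v_i,$$

for generic pairs, and $F=F^0$ otherwise. There are finitely many trees, and each derivative of $\vartheta^{-1}$ is bounded by a power of $1/\rho$ as $\rho\to0$, locally uniformly on $\mathcal P$. Hence $F-F^0$ and all its derivatives in $(x,\lambda)$ tend to zero at nongeneric pairs. So $F$ is an invariant cost function with the stated continuity.

By (U2), (U3) and (V2), the differences $u_i-u_j$ and $v_i-v_j$ never have opposite signs. Thus

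$$|\varphi_i-\varphi_j|\ge\eta|v_i-v_j|.\tag{4}$$

For $i\in L_g$ and $j\in R_g$, the curves $\varphi_i,\varphi_j$ can therefore cross only in $W_g$. There $u_i,u_j$ are constant, so the slopes have the same strict sign. By (U1), (U2) and (V1), $\varphi_i$ has one critical point at $i$, two in each $W_g$ with $i\in K_g$, and no others. All are nondegenerate. By Lemma 4.1, $F_{A,B}$ is a Morse function with

$$2n+4\sum_g|K_g|\le2n+4E(n)$$

critical points. This count holds for any value $\eta>0$.

*Step 4: breaking the symmetry.* Now require of a generic pair also that the first entry of every $b_i$ be nonzero. The generic set is still open and of full measure. Choose these entries positive and multiply $\eta$ by their product.

Choose a smooth $\beta_g:\mathbb R\to[0,1]$, equal to 1 near $p_g$ and $q_g$ and supported in

$$\Omega_g=\{s\in\operatorname{int}W_g:|\psi_{L_g}-\psi_{R_g}|>\tfrac12\}.$$

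Define

$$\widetilde F=\sum_i\varphi_i(s)y_i^2+\eta\sum_g\varepsilon^{2\ell_g+1}\beta_g(s)\,y_{\min K_g}\|y_{K_g}\|^2$$

for generic pairs, and $\widetilde F=F^0$ otherwise. Continuity follows as before. For small $\varepsilon$ we have $v_i>\varepsilon^{2\ell_g+1}$ on $W_g$ for $i\in K_g$. So $\widetilde F>0$ over the windows, and $\widetilde F$ is a cost function. Outside the sets $\Omega_g$ its only critical points are the $2n$ nondegenerate minima.

Let $s\in\Omega_g$, and write $K=K_g$, $k=\min K$, $\ell=\ell_g$. An index $j\notin K$ is separated from $k$ at the gap $g$ or at an earlier split. By (3), (4) and (U2), for small $\varepsilon$,

$$|\varphi_j-\varphi_k|\ge\tfrac14\eta\varepsilon^{2\ell}\quad(j\notin K),\qquad \varphi_i-\varphi_k=O(\eta\varepsilon^{2\ell+2})\quad(i\in K).$$

The constants here and below do not depend on $(A,B)$.

Consider a critical point, with Lagrange equation $\nabla_y\widetilde F=2\mu y$. If $y_K=0$, it would also be critical for $\sum\varphi_iy_i^2$, contrary to Step 3. So $y_K\ne0$, and the inner product of the Lagrange equation with $y_K$ gives $\mu=\varphi_k+O(\eta\varepsilon^{2\ell+1})$. For $j\notin K$ we get $\varphi_j\ne\mu$, hence $y_j=0$.

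Over $\Omega_g$ the function $\widetilde F$ is even in each such $y_j$. Its critical points are therefore those of its restriction to $\{y=y_K\}$, and the Hessian splits off the nonsingular normal block $\operatorname{diag}(2(\varphi_j-\mu))$. The restriction equals $\omega(\delta_g)+\eta\varepsilon^{2\ell}\Phi$, where

$$\Phi=\psi_K(s)+\varepsilon\beta_g(s)y_k+O(\varepsilon^2)\quad\text{in }C^2.$$

The equation $\partial_s\Phi=0$ forces $s$ close to $p_g$ or $q_g$, where $\beta_g=1$. There $(\partial_s\Phi,\varepsilon^{-1}\operatorname{grad}_y\Phi)$ converges in $C^1$ to $(\psi_K',\operatorname{grad}y_k)$ as $\varepsilon\to0$. The limit has exactly four zeros, $(\pm e_k,p_g)$ and $(\pm e_k,q_g)$, all nondegenerate. For small fixed $\varepsilon$, each window thus contributes exactly four nondegenerate critical points. The total is $2n+4(n-1)$.

The formulas for $\min\nu$ now follow from Theorem 3.1. $\square$

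## 5. COST FUNCTIONS WITH NONDEGENERATE MINIMA

The functions of Section 4 are flat in $\lambda$ at multiple eigenvalues. The next result shows that regularity forces more critical points.

**Theorem 5.1** *Let $F$ be a regular cost function.*

(a) *If $F$ is invariant, then $F_{A,I}$ has at least $2n^2$ critical points for every $A$ near $0$ with distinct eigenvalues.*

(b) *Without any symmetry assumption, let $k\ge3$ and $m\ge1$ satisfy $mk+4(k-1)(k-2)\le n$. Then $F_{A,I}$ has at least $2n+2mk(k-1)$ critical points for some $A$ with distinct eigenvalues. In particular, some such $A$ gives at least*

$$\Big(\frac2{3\sqrt3}-o(1)\Big)n^{3/2}$$

*critical points.*

The proof starts with the standard reduction near a nondegenerate critical manifold, cf. [7]. Part (a) then uses symmetric criticality [8]. In (b) symmetry is replaced by a Borsuk–Ulam argument of the type developed in [9].

**Proof.** *Reduction.* For diagonal $D$ and $Q\in O(n)$ put

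$$G_Q(y,\lambda)=F_{QDQ^T,I}(Qy,\lambda).$$

Let $\Gamma$ be the group of diagonal sign matrices. Then $G_{Q\sigma}(y,\lambda)=G_Q(\sigma y,\lambda)$ for $\sigma\in\Gamma$, with no assumption on $F$.

Let $C$ index an eigenspace of a diagonal matrix $D_0$, with eigenvalue $t_C$ and unit sphere $Z_C$. Near $Z_C\times\{t_C\}$ use the coordinates

$$y=\frac{z+\xi}{\|z+\xi\|},\qquad\lambda=t_C+\tau,\qquad z\in Z_C,\quad\xi_C=0.$$

By regularity and compactness of $O(n)\times Z_C$, there is an arbitrarily small closed ball about $(\xi,\tau)=0$ with the following property. For all $D$ close to $D_0$ and all $Q,z$, the function $G_Q(z,\cdot,\cdot)$ has positive definite Hessian on the ball and is larger on its boundary than at its center. It then has a unique minimizer, which is interior. Let $h_Q(z)$ be the minimum value.

By the implicit function theorem, $h_Q$ and its first two derivatives are continuous in $(Q,z)$. Distinct critical points of $h_Q$ give distinct critical points of $G_Q$, and

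$$h_{Q\sigma}(z)=h_Q(\sigma z).\tag{5}$$

Take $D$ close to $D_0$ with distinct entries. The zeros of $h_Q$ are $\pm e_i$, $i\in C$. They are nondegenerate minima, since the Hessian there is a Schur complement of a positive definite matrix. We choose the balls so small that the neighborhoods of different eigenspaces are disjoint.

For $i<j$ in $C$ consider the four *arcs*

$$a(\theta)=\pm\cos\theta\,e_i\pm\sin\theta\,e_j,\qquad0\le\theta\le\pi/2.$$

Different arcs have disjoint interiors.

*Proof of (a).* Take $D_0=0$. By invariance $h=h_Q$ does not depend on $Q$, and by (5) it is even in each coordinate. On every arc $h$ has an interior maximum. There the derivative along the arc vanishes. The derivatives in the directions $e_l$, $l\ne i,j$, vanish by evenness. This gives $4\binom n2$ critical points besides the $2n$ zeros.

*Proof of (b).* Choose $D_0$ with $m$ eigenspaces of dimension $k$, indexed by blocks that partition $\{1,\dots,mk\}$. Let $\mathcal A$ be the set of all $2mk(k-1)$ arcs in these blocks. We find one $Q$ for which every arc contains an interior critical point.

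By nondegeneracy of the zeros and compactness of $O(n)$, there is $\theta_0\in(0,\pi/4)$ such that $(h_Q\circ a)'$ is positive at $\theta_0$ and negative at $\pi/2-\theta_0$, for all $Q$ and $a$. Put $J=[\theta_0,\pi/2-\theta_0]$. On $O(n)\times J^{\mathcal A}$ define

$$T_a=-(h_Q\circ a)'(\theta_a),\qquad P_{a,l}=Dh_Q(a(\theta_a))\cdot e_l,$$

where $l$ runs over the $k-2$ other indices in the block of $a$. It suffices to find a common zero of all these functions.

The group $\Gamma$ permutes $\mathcal A$. It acts freely by $(Q,\theta)\mapsto(Q\sigma,\sigma\theta)$, where $(\sigma\theta)_a=\theta_{\sigma a}$. By (5),

$$T_a(Q\sigma,\sigma\theta)=T_{\sigma a}(Q,\theta),\qquad P_{a,l}(Q\sigma,\sigma\theta)=\sigma_lP_{\sigma a,l}(Q,\theta).$$

The quotient $(O(n)\times J^{\mathcal A})/\Gamma$ is a disk bundle of the vector bundle $\mathcal T=(O(n)\times\mathbb R^{\mathcal A})/\Gamma$ over the flag manifold $Y=O(n)/\Gamma$. Let $\Lambda_i$ be the line bundle over $Y$ belonging to the character $\sigma_i$. The permutation representation on the four arcs of a pair $i,j$ has the characters $1,\sigma_i,\sigma_j,\sigma_i\sigma_j$. Hence $(T,P)$ is a section of the pullback of $\mathcal T\oplus\mathcal N$, where

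$$\mathcal N=\bigoplus_{i<j,\ l}\Lambda_l\otimes(1\oplus\Lambda_i)\otimes(1\oplus\Lambda_j),$$

and $i,j,l$ are distinct indices in a common block.

On the boundary of the disk bundle some $\theta_a$ is an endpoint of $J$, and then $T_a$ has the sign of $\theta_a-\pi/4$. The linear homotopy from $(T,P)$ to $((\theta_a-\pi/4)_a,0)$ therefore has no zero on the boundary. So the relative Euler class modulo 2 of our section is the Thom class of $\mathcal T$ times the top Stiefel–Whitney class of $\mathcal N$. By the Thom isomorphism, a zero exists if the latter class is nonzero. With $\zeta_i=w_1(\Lambda_i)$, this class is

$$\prod_{i<j,\ l}\zeta_l(\zeta_l+\zeta_i)(\zeta_l+\zeta_j)(\zeta_l+\zeta_i+\zeta_j).\tag{6}$$

By Borel's theorem [10], $H^*(Y;\mathbb F_2)$ is $\mathbb F_2[\zeta_1,\dots,\zeta_n]$ modulo the elementary symmetric polynomials. The monomials $\prod\zeta_i^{r_i}$ with $r_i\le n-i$ form a basis. Now (6) is a nonzero polynomial in $\zeta_1,\dots,\zeta_{mk}$, being a product of nonzero linear forms. Its degree in each variable is

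$$4\binom{k-1}2+2(k-1)(k-2)=4(k-1)(k-2)\le n-mk.$$

It is thus a nonempty sum of distinct basis monomials, and does not vanish in $H^*(Y;\mathbb F_2)$.

For the resulting $Q$, the matrix $A=QDQ^T$ has the required number of critical points. The asymptotic bound follows with $k=\lfloor\sqrt{n/12}\rfloor$ and $m=\lfloor2n/(3k)\rfloor$. $\square$

## 6. DISCUSSION

Treating the shift as a variable on a noncompact manifold cannot remove spurious critical points, as long as the cost function remains continuous and keeps the correct zeros at multiple eigenvalues. On the other hand, the function of [1] is optimal in its class. By Proposition 2.1 and Theorem 5.1(a), no regular invariant cost function has a smaller worst-case count on pairs $(A,I)$ with distinct eigenvalues. For $n\ge3$, Step 3 of Theorem 4.2 shows that regularity cannot be dropped from Theorem 5.1(a).

The functions of Section 4 are built from the spectral decomposition. They establish sharpness and are not proposed for computation. Their counts hold at generic pairs, whereas Theorem 5.1(b) provides a single pair, which need not be generic. Without symmetry, the best worst-case count for regular cost functions on pairs $(A,I)$ with distinct eigenvalues lies between a constant multiple of $n^{3/2}$ and $2n^2$. We have not determined its order.
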